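# Decentralized Timed Transitions of Coupled Multi-Agent Systems with Optimal Second-Order Sampling Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the timed transitions that underlie decentralized abstractions of coupled multi-agent systems. Each agent has a bounded Lipschitz coupling term and an additive input restricted to a disk. It measures its own and its neighbors' positions exactly every $h$ time units and holds its input in between. It must stay in a corridor and be in a target at time $T$, however its neighbors move within given sets. Suppose that some continuous-time controller achieves this, even if the neighbors may jump within their sets, with a clearance of order $h^2$ from the boundaries and of order $h$ from re-entrant corners. We prove that, for $h$ below an explicit threshold, a sampled-data predictive controller achieves it too, under the same input bound. No terminal controller, weak coupling or smoothness is assumed. If the continuous-time controller leaves an input reserve of order $h^2$, the clearance is independent of $T$ and infinite timed runs can be realized. Lower bounds show that the second-order clearance and reserve required for a transition are optimal in the worst case, up to absolute constants.

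**Keywords:** multi-agent systems, sampled-data control, robust predictive control, differential games.

## I. Introduction

Planning for multi-agent systems under timed specifications, such as formulas of Metric Interval Temporal Logic (MITL), is usually carried out on a discrete abstraction. Every transition of the abstraction needs a controller that moves an agent between two regions in a prescribed time. When the dynamics are coupled, this controller must cope with the motion of the neighbors. Any conservatism in its design removes transitions, and therefore plans.

Nikou, Heshmati-alamdari, Verginis and Dimarogonas [1] obtain such controllers from a sampled-data Robust Optimal Control Problem (ROCP). Their main result [1, Theorem 2] asserts arrival at time $T$ under three conditions: a local stabilizing controller exists, the open-loop prediction error is small, and the problem is feasible after the constraints are tightened by this error. The tightening does not decrease with the sampling period $h$. Moreover, the first condition forces the coupling to vanish at the target (see Remark 2).

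Related abstractions based on continuous feedback appear in [2], [3]. The tube-based schemes of [4], [5] make the tightening independent of the horizon. They run an ancillary feedback in continuous time, and they reduce the state and input sets by amounts determined by the disturbance bound. Exact arrival times for disturbed linear discrete-time systems are treated in [6]. All of these results are sufficient conditions tied to a particular form of controller.

The loss caused by sampling has been studied separately. The extremal aiming rule of Krasovskii and Subbotin [7] follows an arbitrary winning set of a differential game, with a standard error estimate of order $\sqrt h$. The robustly complete abstractions of Liu [8] use margins of order $h$, and [9] shows that reach-avoid guarantees survive sufficiently fast sampling.

Second-order results are known in more special settings. Breeden, Garg and Panagou [10] obtain a state margin of order $h^2$ for undisturbed systems and barrier functions with Lipschitz gradient, provided that an admissible input satisfies a barrier inequality strengthened by a term of order $h$. Sliding modes of linear systems can be maintained with accuracy $h^2$ [11]. Closest to our work are the second-order discretizations of Veliov [12], for strongly convex differential inclusions without an opponent, and of Ivanov and Polovinkin [13], for the value of linear differential games.

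In this paper we remove the first two conditions of [1]. We replace the third by one that is necessary for robust continuous-time control when the margins are set to zero. The contributions are as follows.

1. Let a continuous-time controller perform a transition against all piecewise constant neighbor signals in a given set. For small $h$, a sampled-data controller performs it as well, at the price of a clearance of order $h^2$, and of order $h$ at re-entrant corners (Theorem 1). The continuous-time controller may be discontinuous and saturated, and its winning set may be nonconvex and nonsmooth.
2. The formula for the clearance, including its dependence on the horizon and on the unused input, is optimal in the worst case up to absolute constants (Theorem 2). Second order is impossible at the corners. It is also impossible if the continuous-time controller only has to handle neighbors of bounded speed (Proposition 2).
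3. With an input reserve of order $h^2$, the result extends to infinite timed runs of the whole network (Theorem 3).

To our knowledge, this is the first second-order guarantee for arbitrary winning sets of a nonlinear, input-constrained problem with an opponent. Stable bridges are taken from [7], and the use of strong convexity to gain an order follows [12], [13]. The idea of paying only quadratically for a prediction error was suggested by optimistic online learning [14]. The new ingredient is a worst-case input shortfall, evaluated two samples ahead, together with the proof that each sample adds only $O(h^3)$ to it.

Section II fixes notation and Section III states the problem. Section IV contains the controller and the results, Section V an example, and Section VI the conclusions. The longer proofs are in the appendices.

## II. Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, the closed disk is $\mathcal B(c,r)$, and $\mathrm{sat}_a$ is the projection onto $\mathcal B(0,a)$. We write $\mathrm{co}$ for the convex hull, $a_+=\max\{a,0\}$, and $A\sim B=\{x:x+B\subseteq A\}$ for the Pontryagin difference. For a stack $y$ of planar vectors, $\|y\|_\infty$ is the largest of their norms.

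We use the following fact [16]. A differential inclusion has solutions on any bounded interval if its right-hand side is bounded, measurable in time and upper semicontinuous in the state, with nonempty compact convex values.

## III. Problem Formulation

### A. System Model

As in [1], agent $i\in\{1,\dots,N\}$ has position $x_i\in\mathbb R^2$, a set $\mathcal N_i$ of $N_i$ neighbors with stacked positions $\bar x_i$, and dynamics

$$\dot x_i=f_i(x_i,\bar x_i)+u_i. \tag{1}$$

**Assumption 1.** Agent $i$ knows $f_i$ and measures $x_i,\bar x_i$ exactly at the times $t_z=zh$. A *sampled-data controller* applies on $[t_z,t_{z+1})$ a constant input determined by the measurements up to $t_z$.

**Assumption 2.** $\|f_i\|\le M$ and $\|u_i\|\le u_{\max}$, where $0<u_{\max}\le M$.

**Assumption 3.** $f_i$ is Lipschitz in $x_i$ with constant $L_i>0$ and in $\bar x_i$ with constant $\bar L_i>0$.

We take these bounds to hold on the whole space. If $f_i$ is given only on a workspace, Kirszbraun's theorem followed by $\mathrm{sat}_M$ extends it, at the cost of a factor $\sqrt2$ in $L_i,\bar L_i$.

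When a single agent is considered, we drop its index and write $y=\bar x_i$. Define

$$\nu=M+u_{\max},\qquad \kappa=\bar L\sqrt{N_i}\,\nu,\qquad \Lambda=L\nu+\kappa .$$

Thus $\nu$ bounds the speed of every agent, $\Lambda$ bounds the rate of change of the coupling term, and

$$\|y-y'\|_\infty\le\nu s\ \Longrightarrow\ \|f(x,y)-f(x,y')\|\le\kappa s. \tag{2}$$

### B. Specification

Let $T=mh$ with an integer $m\ge2$. A transition is described by a closed corridor $X$, a closed target $G$ and a nonempty compact set $Y$ of neighbor positions. The requirement is

$$x(t)\in X\quad\text{for all }t\in[0,T],\qquad x(T)\in G. \tag{3}$$

In the setting of [1], $X$ is the union of two adjacent regular hexagons, $G$ lies in the second one, and $Y$ consists of the regions that the neighbors may occupy. Connectivity is imposed by intersecting $X$ with disks centered at the possible neighbor positions.

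A motion $y:[0,T]\to Y$ is *admissible* if it is $\nu$-Lipschitz for $\|\cdot\|_\infty$. Every motion in $Y$ generated by (1) is admissible.

**Definition 1.** An *ideal controller with reserve* $\eta\in[0,u_{\max}]$ maps each piecewise constant signal $y:[0,T]\to Y$ to a measurable input with $\|u\|\le u_{\max}-\eta$. Signals that agree on $[0,t)$ must produce inputs that agree almost everywhere on $[0,t)$.

These are the nonanticipative strategies of [15]. They include open-loop inputs, continuous-time tube controllers, and every other causal controller whose guarantee uses only the bound $y\in Y$.

### C. Problem Statement

**Problem 1.** Suppose that an ideal controller satisfies (3) with some clearance. Design a sampled-data controller that satisfies (3) for every admissible motion, and determine how small the clearance and the reserve may be.

## IV. Proposed Solution

### A. Discrete System Abstraction

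#### 1) State Constraints

For $\varepsilon\ge0$, define the tightened corridor

$$X_\varepsilon=\big\{\xi\in X:\ \mathrm{co}(\{x\}\cup\mathcal B(\xi,\varepsilon))\subseteq X\ \text{ for all }x\in X\text{ with }\|x-\xi\|<3\nu h\big\}.$$

**Property 1.** The set $X_\varepsilon$ is closed and contained in $X\sim\mathcal B(0,\varepsilon)$, with equality if $X$ is convex. Also, $(X\cap X')_\varepsilon\supseteq X_\varepsilon\cap X'_\varepsilon$. If $X$ is the union of two adjacent regular hexagons, then $X_\varepsilon$ contains every point of $X\sim\mathcal B(0,\varepsilon)$ at distance at least $3\nu h+2\varepsilon$ from both endpoints of the common edge.

*Proof.* See Appendix A. ∎

#### 2) Stable Bridges

**Definition 2** ([7])**.** A family of sets $K(t)\subseteq\mathbb R^2$, $t\in[0,T]$, with closed graph is a *bridge with reserve* $\eta$ if the following holds. For all $t$, $\xi\in K(t)$ and $y\in Y$, there is a measurable $v$ with $\|v\|\le u_{\max}-\eta$ such that the solution of $\dot\zeta=f(\zeta,y)+v$, $\zeta(t)=\xi$, satisfies $\zeta(s)\in K(s)$ on $[t,T]$.

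The next lemma is classical in substance.

**Lemma 1.** Fix $x(0)$ and an ideal controller with reserve $\eta$. Let $K(t)$ be the closure of the set of positions it produces at time $t$. Then $K$ is a bridge with reserve $\eta$.

Bridges can also be written down directly.

**Property 2.** Let $c(\cdot)$ and $r(\cdot)\ge0$ be Lipschitz, and suppose that almost everywhere

$$\dot r\ge Lr+\max_{y\in Y}\|f(c,y)-\dot c\|-(u_{\max}-\eta). \tag{4}$$

Then $K(t)=\mathcal B(c(t),r(t))$ is a bridge with reserve $\eta$.

*Proof.* Both statements are proved in Appendix B. ∎

The Gronwall tube of [1] satisfies (4) with $\eta=0$ and $c$ the nominal trajectory. Condition (4) also allows tubes that shrink or have radius zero.

#### 3) Control Design

Let $(x,y_0)$ be the current measurement, and put $Y_s=\{y\in Y:\|y-y_0\|_\infty\le\nu s\}$. A *scenario* is a measurable function on $[0,2h]$ with $y(s)\in Y_s$. For a point $\xi$ and a horizon $\sigma\in[h,2h]$, let $\gamma(s)=x+\frac s\sigma(\xi-x)$ be the chord from $x$ to $\xi$, and define

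$$w_\sigma(\xi,y)=\xi-x-\int_0^\sigma f(\gamma(s),y(s))\,ds,$$

$$D_\sigma(\xi)=\sup_{\text{scenarios }y}\|w_\sigma(\xi,y)\|-\sigma u_{\max}.$$

The vector $w_\sigma$ is the integral of the input needed to follow the chord. The *shortfall* $D_\sigma$ is the worst-case excess of its norm over what is available. We write $w^0_\sigma(\xi)$ for the value of $w_\sigma$ in the constant scenario $y\equiv y_0$.

**Definition 3.** A *budget* is a sequence $\rho_0,\dots,\rho_{m-2}$ in $[2\Lambda h^2,\ u_{\max}h/3]$ such that

$$\rho_{z+1}\ge(1+Lh)\rho_z+h\Big(\frac{12\Lambda^2h^2}{u_{\max}}-\frac\eta2\Big). \tag{5}$$

Given a bridge and a budget, the agent considers at each $t_z$, $z\le m-2$, the ROCP

$$\min_\xi J_z(\xi)\quad\text{subject to}\quad\xi\in K(t_z+2h),\qquad D_{2h}(\xi)\le\rho_z. \tag{6}$$

The cost $J_z$ is arbitrary, and any feasible point $\xi_z$ may be used. At the last sample the agent keeps $\xi_{m-1}=\xi_{m-2}$. With $\sigma_z=\min\{2h,T-t_z\}$ and the measurement taken at $t_z$, it applies

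$$u(t)=\mathrm{sat}_{u_{\max}}\!\big(w^0_{\sigma_z}(\xi_z)/\sigma_z\big),\qquad t\in[t_z,t_{z+1}). \tag{7}$$

#### 4) Feasibility and Arrival

In Lemmas 2–4, time is measured in units of $h$ and length in units of $u_{\max}h$. In these *normalized units*, $h=u_{\max}=1$, $\nu\ge2$, and $\Lambda$ becomes $\theta=\Lambda h/u_{\max}$. The lemmas assume $\theta\le1/21$, so that

$$2L+\kappa\le L\nu+\kappa=\theta\le1/21. \tag{8}$$

Throughout, $K$ is a bridge with reserve $\eta$. The first lemma provides initial feasibility.

**Lemma 2.** If $x$ is at distance $d$ from $K(0)$, then some $\xi\in K(2)$ satisfies $D_2(\xi)\le2\theta+(1+L)d$.

The second describes one sampling interval, which we take to be $[0,1]$.

**Lemma 3.** Let $\sigma\in\{1,2\}$, $\rho\in[0,1]$ and $D_\sigma(\xi)\le\rho$. Apply $u=\mathrm{sat}_1(w^0_\sigma(\xi)/\sigma)$. For every admissible motion from $y_0$:

(a) $\|\xi-x\|<3\nu$, and $\|x(s)-\gamma(s)\|\le s(\rho/\sigma+2\theta)$ for $s\in[0,1]$.

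(b) If $\sigma=2$ and $\rho\ge2\theta$, the shortfall $D_1^+$ at the next measurement satisfies
$$D_1^+(\xi)\le(1+\tfrac L2)\rho+\tfrac52\theta^2.$$

The third restores the horizon from one sample to two. It is the main step of the analysis.

**Lemma 4.** Let $0\le t\le T-2$, $g\in(0,\frac12]$ and $g'>0$, with
$$g'\ge(1+\tfrac L2)g+9\theta^2-\tfrac\eta2 .$$
If $D_1\le g$ at some point of $K(t+1)$, then $D_2\le g'$ at some point of $K(t+2)$, for the same measurement.

*Proof.* Lemmas 2, 3 and 4 are proved in Appendices C, D and E. ∎

We now return to the original units.

**Proposition 1.** Let Assumptions 1–3 hold and let $\Lambda h\le u_{\max}/21$. Let $K$ be a bridge with reserve $\eta$ and let $(\rho_z)$ be a budget. Suppose that $K(t)\subseteq X_\varepsilon$ for all $t$, where $\varepsilon\ge\max_z\rho_z+5\Lambda h^2$. Suppose also that $x(0)\in X$ and
$$\rho_0\ge2\Lambda h^2+(1+Lh)\,\mathrm{dist}(x(0),K(0)).$$
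Then, for every admissible motion, all the problems (6) are feasible, $x(t)\in\mathrm{int}\,X$ on $(0,T]$, and
$$\mathrm{dist}(x(T),K(T))<\rho_{m-2}+5\Lambda h^2 .$$

*Proof.* See Appendix F. ∎

**Theorem 1.** Let Assumptions 1–3 hold, let $\eta\in[0,u_{\max}]$, and suppose that

$$\varepsilon:=7\Lambda h^2+\Big(\frac{13\Lambda^2h^2}{u_{\max}}-\frac\eta2\Big)_{\!+}\frac{e^{LT}-1}{L}\ \le\ \frac{u_{\max}h}{3}. \tag{9}$$

Let $K$ be a bridge with reserve $\eta$ such that $x(0)\in K(0)$, $K(t)\subseteq X_\varepsilon$ for all $t$, and $K(T)\subseteq G\sim\mathcal B(0,\varepsilon)$. Such a bridge exists whenever an ideal controller with reserve $\eta$ keeps the agent in $X_\varepsilon$ and places it in $G\sim\mathcal B(0,\varepsilon)$ at time $T$, for all its signals.

Then there is a budget for which (6) is feasible at every sample and the controller (7) satisfies (3), for every admissible motion of the neighbors. In particular:

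1. With no reserve and fixed $T$, the clearance is $\varepsilon=O(h^2)$, and the inequality in (9) holds for all small $h$.
2. With $\eta\ge26\Lambda^2h^2/u_{\max}$ and $\Lambda h\le u_{\max}/21$, the clearance is $\varepsilon=7\Lambda h^2$ for every $T$.

*Proof.* The existence of the bridge follows from Lemma 1, because the tightened sets are closed. Use normalized units. Condition (9) gives $\theta\le1/21$. Put
$$a=(13\theta^2-\eta/2)_+,\qquad \rho_z=2\theta+a\,\frac{e^{Lz}-1}{L}.$$
Then $2\theta\le\rho_z\le\varepsilon-5\theta$. Since $e^L\ge1+L$ and $2L\theta\le\theta^2$,
$$\rho_{z+1}\ge2\theta+(1+L)(\rho_z-2\theta)+a\ge(1+L)\rho_z+12\theta^2-\eta/2 .$$
Thus $(\rho_z)$ is a budget. Proposition 1 gives $x(t)\in X$ and $\mathrm{dist}(x(T),K(T))<\varepsilon$, so $x(T)\in G$. ∎

**Remark 1.** The constants depend neither on the shape of the bridge nor on the total number of agents. The proof is unchanged in $\mathbb R^n$.

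**Remark 2.** Assumption 5 of [1] requires, for each small error $e$ from the target point $x_{\rm des}$, an input $u$ with
$$2e^\top\mathsf P\big(f(x_{\rm des}+e,y)+u\big)+e^\top\mathsf Qe+u^\top\mathsf Ru\le0,$$
where $\mathsf P,\mathsf R\succ0$ and $\mathsf Q\succeq0$. Minimizing over $u$ gives $2e^\top\mathsf Pf(x_{\rm des}+e,y)\le e^\top\mathsf P\mathsf R^{-1}\mathsf Pe$. Taking $e=sf(x_{\rm des},y)$ and $s\downarrow0$ yields $f(x_{\rm des},y)=0$ for every $y$ at which the assumption is imposed. Already $f=y-x$ violates this unless the neighbor is at $x_{\rm des}$.

Theorem 1 has no such restriction, but it does require fast sampling through (9). The input-to-state stability estimate stated in [1] is replaced here by the explicit bounds of Proposition 1. We do not claim convergence to a point, which Theorem 2 excludes in general.

### B. Optimality of the Margins

Consider two agents with

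$$f_1=\mathrm{sat}_M(Lx_1+\bar Lx_2),\qquad f_2=0,\qquad M=2u_{\max},\qquad 0<L\le\bar L. \tag{10}$$

For agent 1, let $x(0)=0$, $X=G=\mathcal B(0,\varepsilon)$ and $Y=\mathcal B(0,(u_{\max}-\eta)/\bar L)$. The ideal controller $u=-\bar Ly$ has reserve $\eta$ and keeps $x\equiv0$. It therefore meets the tightened requirement for every $\varepsilon$.

**Theorem 2.** In (10), let $\bar Lh\le1/10$, $0\le\eta\le u_{\max}/2$ and $\varepsilon\le u_{\max}h/20$. If a sampled-data controller satisfies (3) for all motions of agent 2 in $Y$, then

$$\varepsilon\ge\max\Big\{\frac{\Lambda h^2}{18},\ \Big(\frac{\Lambda^2h^2}{180\,u_{\max}}-\eta\Big)\frac{e^{LT}-1}{L}\Big\}.$$

*Proof.* See Appendix G. ∎

Hence only the numerical constants in the formula for $\varepsilon$ in (9) can be improved. In particular, a second-order clearance that is uniform in $T$ requires a reserve of order $\Lambda^2h^2/u_{\max}$.

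Two other features of Theorem 1 cannot be dropped either. These are the additional clearance at the corners, and the requirement that the ideal controller tolerate jumps of $y$.

**Proposition 2.**

(a) Let $f=0$, and let $X$ be the union of two adjacent regular hexagons of side $R\ge u_{\max}T$. Let $m$ be odd and $0<\varepsilon\le u_{\max}h/50$. There are points $p_0,p_1$ joined in time $T$ by a trajectory in $X\sim\mathcal B(0,\varepsilon)$, such that no sampled-data controller starting at $p_0$ satisfies (3) with $G=\mathcal B(p_1,\varepsilon)$.

(b) Let $N_i=1$, $f=\mathrm{sat}_M(\bar Ly)$, $M=3u_{\max}=\bar L\nu T$, $Y=\mathcal B(0,\nu T)$ and $x(0)=y(0)=0$. A causal continuous-time controller achieves $\|x(T)\|\le u_{\max}T/2$ for all admissible motions. Every sampled-data controller has $\|x(T)\|\ge u_{\max}(T/2+h)$ for some admissible motion.

*Proof.* See Appendix H. ∎

### C. Controller Synthesis

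For each agent, let $S_i(0),S_i(1),\dots$ be a run of closed hexagonal regions, with consecutive regions adjacent. Choose nonempty closed corridors $X_i^k\subseteq S_i(k)\cup S_i(k+1)$. For $j\in\mathcal N_i$, all distances between points of $X_i^k$ and $X_j^k$ must be smaller than the sensing radius. Put $Y_i^k=\prod_{j\in\mathcal N_i}X_j^k$. Ideal controllers on $[0,\infty)$ are defined as in Definition 1, for signals with values in $Y_i^k$ on $[kT,(k+1)T)$.

**Theorem 3.** Let Assumptions 1–3 hold, let $m\ge3$, and set

$$\varepsilon_i=15\Lambda_ih^2,\qquad\eta_i=\frac{34\Lambda_i^2h^2}{u_{\max}}+\frac{16\Lambda_ih^2}{T-2h}.$$

Suppose that $\varepsilon_i\le u_{\max}h/3$ for all $i$. Suppose also that each agent has an ideal controller with reserve $\eta_i$ which, from $x_i(0)$ and for all $k$, ensures
$$x_i(t)\in(X_i^k)_{\varepsilon_i}\ \text{ on }[kT,(k+1)T],\qquad\mathcal B(x_i(kT),\varepsilon_i)\subseteq S_i(k).$$
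Then decentralized controllers of the form (6)–(7), run simultaneously by all agents, ensure $x_i(t)\in X_i^k$ on $[kT,(k+1)T]$ and $x_i(kT)\in\mathrm{int}\,S_i(k)$, for all $i$ and $k$.

*Proof.* The construction of Lemma 1 gives sets $K_i(t)$, $t\ge0$. On the $k$-th interval they form a bridge for $Y_i^k$ and lie in $(X_i^k)_{\varepsilon_i}$. Also, $K_i(kT)\subseteq S_i(k)\sim\mathcal B(0,\varepsilon_i)$.

In the normalized units of agent $i$ we have $\theta\le1/45$. On every interval, use
$$\rho_z=10\theta-\frac{8\theta z}{m-2}.$$
This is a budget, because $L\rho_z\le5\theta^2$ and $\eta_i/2=17\theta^2+8\theta/(m-2)$. Moreover, $\rho_0\ge2\theta+7(1+L)\theta$ and $\rho_{m-2}+5\theta=7\theta$.

Assume inductively that $\mathrm{dist}(x_i(kT),K_i(kT))\le7\Lambda_ih^2$ for all $i$, as holds for $k=0$. Then $x_i(kT)$ is interior to both $X_i^k$ and $S_i(k)$. Let $\tau\le(k+1)T$ be the largest time up to which the closed loop is defined and all agents stay in their corridors $X_i^k$.

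The motion of the neighbors of any agent, frozen after $\tau$, is admissible. By Proposition 1 and causality, all ROCPs up to and including time $\tau$ are feasible, and $x_i(\tau)\in\mathrm{int}\,X_i^k$ for all $i$. Continuity then forces $\tau=(k+1)T$. The terminal estimate of Proposition 1 gives the induction hypothesis for $k+1$. ∎

Consequently, connectivity is maintained. If the labels of the run $S_i(k)$, with time stamps $kT$, satisfy an MITL formula in the pointwise semantics, then so do the labels of the positions $x_i(kT)$. The search for such runs is a discrete problem treated in [1], [3], and we do not improve it.

### D. Complexity

The decision variable of (6) and the sections $K(t)$ are planar for any number of neighbors. The supremum over scenarios needs no trajectory optimization. Writing the norm as a maximum over unit vectors and choosing measurable minimizers gives

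$$D_\sigma(\xi)=\max_{\|p\|=1}\Big[p^\top(\xi-x)-\int_0^\sigma\min_{y\in Y_s}p^\top f(\gamma(s),y)\,ds\Big]-\sigma u_{\max}.$$

If $f$ is a sum of pairwise terms and $Y$ is a product, the inner minimum splits into one planar problem per neighbor. These problems may be nonconvex, and we claim no bound on their running time.

## V. Example

Take two agents with $f_1=\mathrm{sat}_{10}(x_2-x_1)=-f_2$, $u_{\max}=5$, $T=3$, hexagons of side $1$, and a sensing radius larger than $5$. Then $L=\bar L=1$, $\nu=15$ and $\Lambda=30$. Agent 1 moves between the cell centers $(0,0)$ and $(\sqrt3,0)$. Agent 2 makes the parallel transition from $(\sqrt3/2,3/2)$.

At the end of the horizon, the tightening of [1] is $2\sqrt3(e^3-1)\approx66$, so its ROCP is infeasible for every $h$.

Let $c(t)$ be the uniform motion of an agent between its two centers. Every point of the other agent's corridor is within distance $4$ of $c(t)$, and $\|\dot c\|<0.6$. By Property 2, $K(t)=\{c(t)\}$ is a bridge with reserve $0.4$.

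For $h=0.005$ we have $26\Lambda^2h^2/u_{\max}=0.117<0.4$, so $\varepsilon=0.00525<u_{\max}h/3$. The path $c$ stays at distance at least $0.5>3\nu h+2\varepsilon$ from the boundary of the corridor. By Property 1 and Theorem 1, each agent ends within $0.00525$ of its target center, however the other moves in its corridor.

## VI. Conclusions and Future Work

For Lipschitz couplings and inputs in a disk, a transition that is robustly feasible in continuous time remains feasible under fast sampling. The cost is a clearance of second order, and of first order at re-entrant corners. The second-order clearance and the associated reserve are optimal in the worst case up to absolute constants. The proof uses the curvature of the input set and the exactness of the measurements. Other input sets, measurement noise and the best numerical constants are left open.

## Appendix A: Proof of Property 1

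Closedness follows from the closedness of $X$ and the strict inequality in the definition of $X_\varepsilon$. Taking $x=\xi$ gives $X_\varepsilon\subseteq X\sim\mathcal B(0,\varepsilon)$. The claims on convex sets and intersections are immediate.

For two hexagons, let $\xi\in X\sim\mathcal B(0,\varepsilon)$ with $\xi\notin X_\varepsilon$. Then some segment $[x,q]$ leaves $X$, where $x\in X$, $\|x-\xi\|<3\nu h$ and $q\in\mathcal B(\xi,\varepsilon)\subseteq X$. Since each hexagon is convex, $x$ and $q$ lie strictly on opposite sides of the line through the common edge, and the segment crosses that line beyond an endpoint of the edge.

Put the origin at this endpoint, with the edge along the negative vertical axis. Then $X\subseteq\{p:p_2\le|p_1|/\sqrt3\}$, $x_1q_1<0$, and at least one of $x_2,q_2$ is positive. Hence $x_2q_2\le|x_1q_1|/3$ and $x^\top q<0$. It follows that $\|q\|\le\|q-x\|<3\nu h+\varepsilon$, so $\|\xi\|<3\nu h+2\varepsilon$. ∎

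## Appendix B: Proofs of Lemma 1 and Property 2

*Lemma 1.* All trajectories are $\nu$-Lipschitz. Thus $K$ has compact values, is Lipschitz in the Hausdorff metric, and has a closed graph.

Let $\xi$ be produced at time $t$ by some signal, and let $y\in Y$. Replace the signal by the constant $y$ from time $t$ on. The position at $t$ is unchanged, and the rest of the new trajectory is as Definition 2 requires.

If $\xi$ is a limit of such points, pass to a subsequence along which the trajectories converge uniformly and the inputs converge weakly in $L^2$. The limit solves the same equation and stays in $K$. Its input obeys the same bound, because the disk is closed and convex. ∎

*Property 2.* Let $\partial(e)$ be the subdifferential of the norm at $e$. From $\xi\in K(t)$, take a solution of
$$\dot\zeta\in f(\zeta,y)-(u_{\max}-\eta)\,\partial(\zeta-c).$$
By (4), the function $\psi=\|\zeta-c\|-r$ satisfies $\dot\psi\le L\psi$ almost everywhere on $\{\psi>0\}$. Since $\psi(t)\le0$, Gronwall's inequality gives $\psi\le0$ on $[t,T]$. ∎

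## Appendix C: Proof of Lemma 2

Let $\zeta$ start at a point of $K(0)$ nearest to $x$ and follow the bridge for the constant $y_0$, with input $v$. Put $\xi=\zeta(2)$. Since $\zeta$ is $\nu$-Lipschitz,
$$\|\zeta(s)-\gamma(s)\|\le(1-\tfrac s2)\|\zeta(s)-x\|+\tfrac s2\|\zeta(s)-\xi\|\le(1-\tfrac s2)d+\nu s(2-s).$$
For every scenario,
$$w_2(\xi,y)=\zeta(0)-x+\int_0^2v\,ds+\int_0^2\big[f(\zeta,y_0)-f(\gamma,y)\big]ds.$$
By (2) and (8), the norm of this vector is at most
$$d+2+L(d+\tfrac43\nu)+2\kappa\le2+(1+L)d+2\theta. \qquad∎$$

## Appendix D: Proof of Lemma 3

We first record two bounds, valid for any $\sigma\in[1,2]$ with $D_\sigma(\xi)\le1$. They follow from (2) and from $\|f\|\le M=\nu-1$:

$$\|w_\sigma(\xi,y)-w^0_\sigma(\xi)\|\le\tfrac12\kappa\sigma^2,\qquad\|\xi-x\|\le\nu\sigma+1<3\nu. \tag{11}$$

Write $w^0=w^0_\sigma(\xi)$.

(a) We have $\dot\gamma=w^0/\sigma+\bar f$, where $\bar f$ is the mean of $f(\gamma(\cdot),y_0)$ over $[0,\sigma]$. Moreover,
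$$\|u-w^0/\sigma\|\le\rho/\sigma,\qquad\|\bar f-f(x,y_0)\|\le\tfrac L2\|\xi-x\|\le\tfrac32\theta,$$
$$\|f(x(s),y(s))-f(x,y_0)\|\le\theta s.$$
Integrating $\dot x-\dot\gamma$ over $[0,s]$ proves (a).

(b) Let $y^+$ be a scenario for the next measurement. The actual motion on $[0,1)$, followed by $y^+$, is a scenario $\tilde y$ for the current one. Put $w=w_2(\xi,\tilde y)$. Then $\|w\|\le2+\rho$ and $\|w-w^0\|\le2\kappa$.

Let $\gamma^+$ be the chord from $x(1)$ to $\xi$ with horizon $1$, and let $w^+$ be the corresponding vector for $y^+$. Using $x(1)=x+u+\int_0^1f(x(s),y(s))\,ds$, we obtain
$$w^+-(w-u)=\int_0^1\big[f(\gamma(s),y)-f(x(s),y)\big]ds+\int_0^1\big[f(\gamma(1+s),y^+)-f(\gamma^+(s),y^+)\big]ds.$$
Since $\gamma^+(s)-\gamma(1+s)=(1-s)(x(1)-\gamma(1))$, part (a) gives

$$\|w^+\|\le\|w-u\|+L(\rho/2+2\theta). \tag{12}$$

If $\|w^0\|\le2$, then $u=w^0/2$ and $\|w-u\|\le1+2\kappa\le1+\rho$.

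If $\|w^0\|>2$, then $u=w^0/\|w^0\|$. Write $w=au+w^\perp$ with $w^\perp\perp u$. Then $2-2\kappa\le a\le2+\rho$ and $\|w^\perp\|\le2\kappa$, so
$$\|w-u\|\le a-1+\frac{\|w^\perp\|^2}{2(a-1)}\le1+\rho+\frac{2\kappa^2}{1-2\kappa}\le1+\rho+\tfrac52\kappa^2 .$$

In both cases, (12) and the bound $2L\theta+\frac52\kappa^2\le\frac52\theta^2$ prove (b). ∎

## Appendix E: Proof of Lemma 4

By (8), $Lg/2+9\theta^2<\theta$. We may therefore decrease $g'$, if necessary, so that $g'\le g+\theta$. Put $\alpha=g'-g$ and $b(\sigma)=g+\alpha(\sigma-1)$. Then

$$0<b(\sigma)\le g+\theta<1\ \text{ on }[1,2],\qquad\alpha>-1,\qquad\alpha\ge\tfrac L2g+9\theta^2-\tfrac\eta2. \tag{13}$$

Consider the pairs $(\sigma,\xi)$ with $\sigma\in[1,2]$, $\xi\in K(t+\sigma)$ and $D_\sigma(\xi)\le b(\sigma)$. This set is nonempty by hypothesis and bounded by (11). It is closed, because $K$ has a closed graph and $w_\sigma(\xi,y)$ is locally Lipschitz in $(\sigma,\xi)$, uniformly in $y$.

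Take a pair with the largest $\sigma$. We assume $\sigma<2$ and construct a pair with horizon $\sigma+\delta$ for a small $\delta\in(0,2-\sigma)$, which is a contradiction. Write $b=b(\sigma)$. All $O(\cdot)$ terms below are uniform over scenarios.

*Step 1: Choice of the new point.* Let $w^0=w^0_\sigma(\xi)$, and let $p$ be a unit vector with $w^0=\|w^0\|p$. Let $y^\star$ minimize $p^\top f(\xi,\cdot)$ over the compact set $Y_{\sigma+\delta}$, and put $f^\star=f(\xi,y^\star)$. Follow the bridge from $\xi$ for time $\delta$ with the constant $y^\star$. This gives $\xi'\in K(t+\sigma+\delta)$ with
$$\xi'=\xi+\delta(f^\star+v)+O(\delta^2),\qquad\|v\|\le1-\eta,$$
where $v$ is the mean input. The point $\xi'$ does not depend on the scenario.

*Step 2: Variation of $w$.* Fix a scenario $y$, and put $w=w_\sigma(\xi,y)$ and $w'=w_{\sigma+\delta}(\xi',y)$. The two chords have velocities $\beta=(\xi-x)/\sigma$ and
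$$\beta'=\frac{\xi'-x}{\sigma+\delta}=\beta+\frac\delta\sigma(f^\star+v-\beta)+O(\delta^2).$$
Splitting the integral in $w'$ at $\sigma$ gives

$$w'=w+\delta(v+a)+E+O(\delta^2), \tag{14}$$

where
$$a=f^\star-\frac1\delta\int_\sigma^{\sigma+\delta}f(\xi,y(s))\,ds,\qquad E=\int_0^\sigma\big[f(x+s\beta,y)-f(x+s\beta',y)\big]ds.$$
In the first integral, $y(s)\in Y_{\sigma+\delta}$. The choice of $y^\star$, (2) and Assumption 3 therefore yield

$$p^\top a\le0,\qquad\|a\|\le4\kappa,\qquad\|E\|\le\frac{L\sigma\delta}2\|f^\star+v-\beta\|+O(\delta^2). \tag{15}$$

We must show, for small $\delta$ and all scenarios, that

$$\|w'\|\le\sigma+b+\delta(1+\alpha). \tag{16}$$

If $\|w\|<\sigma$, this follows from $w'-w=O(\delta)$ and $b>0$. Assume from now on that $\sigma\le\|w\|\le\sigma+b$, and put $q=w/\|w\|$.

*Step 3: The effect of the neighbors.* By the triangle inequality and (11),
$$\|w\|\,\|q-p\|\le2\|w-w^0\|\le\kappa\sigma^2.$$
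Hence $\|q-p\|\le2\kappa$, and (15) gives

$$q^\top a\le(q-p)^\top a\le8\kappa^2. \tag{17}$$

*Step 4: The effect of moving the chord.* We have $\beta=w/\sigma+\bar f$, where $\bar f$ is the mean of $f(x+s\beta,y(s))$ over $[0,\sigma]$. Also,
$$\|w/\sigma-q\|\le b/\sigma,\qquad\|f^\star-\bar f\|\le\tfrac L2\|\xi-x\|+3\kappa\le3\theta.$$
Since $\sigma\le2$, (15) gives

$$\|E\|\le\delta\big(L\|v-q\|+\tfrac L2b+3L\theta\big)+O(\delta^2). \tag{18}$$

The curvature of the input disk absorbs the first term. Indeed, $\|v\|^2\le1-\eta$, and so

$$q^\top v+L\|v-q\|=\frac{1+\|v\|^2}2-\frac{\|v-q\|^2}2+L\|v-q\|\le1-\frac\eta2+\frac{L^2}2. \tag{19}$$

*Step 5: Conclusion.* Since $\|w\|\ge1$, (14) implies
$$\|w'\|\le\|w\|+\delta q^\top(v+a)+\|E\|+O(\delta^2).$$
Insert (17)–(19) and $b\le g+\theta$. By (8), $\frac72L\theta+\frac12L^2+8\kappa^2\le8\theta^2$. Therefore
$$\|w'\|\le\sigma+b+\delta\big(1+\tfrac L2g+8\theta^2-\tfrac\eta2\big)+O(\delta^2).$$
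By (13), the bracket is at most $1+\alpha-\theta^2$, so (16) holds for small $\delta$. Thus $D_{\sigma+\delta}(\xi')\le b(\sigma+\delta)$, contradicting maximality. Hence $\sigma=2$, and $b(2)=g'$. ∎

## Appendix F: Proof of Proposition 1

We use normalized units.

*Feasibility Analysis.* Lemma 2 gives feasibility at $z=0$. Let $\xi_z$ be feasible at some $z\le m-2$. By Lemma 3(b), at the next measurement,
$$D_1(\xi_z)\le g_z:=(1+\tfrac L2)\rho_z+\tfrac52\theta^2<\rho_z+\theta<\tfrac12 .$$
Suppose that $z\le m-3$. Since $L^2\rho_z/4+\frac52(1+\frac L2)\theta^2\le3\theta^2$, condition (5) gives
$$(1+\tfrac L2)g_z+9\theta^2-\tfrac\eta2\le(1+L)\rho_z+12\theta^2-\tfrac\eta2\le\rho_{z+1}.$$
Lemma 4, with $t=z+1$, $g=g_z$ and $g'=\rho_{z+1}$, shows that (6) is feasible at $z+1$.

*Safety and Arrival.* Suppose that $x(t_z)\in X$, and let $\gamma$ be the chord to $\xi_z$ with horizon $\sigma_z$. By Lemma 3(a), $\|\xi_z-x(t_z)\|<3\nu$. Since $\xi_z\in X_\varepsilon$,
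$$\mathcal B\big(\gamma(s),\,s\varepsilon/\sigma_z\big)\subseteq\mathrm{co}\big(\{x(t_z)\}\cup\mathcal B(\xi_z,\varepsilon)\big)\subseteq X,\qquad s\in[0,1].$$
For $z\le m-2$, Lemma 3(a) bounds $\|x(t_z+s)-\gamma(s)\|$ by $\frac s2(\rho_z+4\theta)$. For $z=m-1$, it applies with $\sigma=1$ and $\rho=g_{m-2}$, and gives the bound $s(\rho_{m-2}+3\theta)$.

For $s>0$, both bounds are smaller than $s\varepsilon/\sigma_z$. By induction, $x(t)\in\mathrm{int}\,X$ on $(0,T]$. Finally, $\|x(T)-\xi_{m-2}\|\le\rho_{m-2}+3\theta$, and $\xi_{m-2}\in K(T)$. ∎

## Appendix G: Proof of Theorem 2

Put $a=u_{\max}-\eta$, $\lambda=\bar Lu_{\max}$, $\omega=\lambda/a$ and $\phi=\omega h$. Then $\phi\le1/5$, $\varepsilon\le ah/10$, and $\Lambda=3(L+\bar L)u_{\max}\le6\lambda$.

Agent 2 moves along the boundary of $Y$ with speed $u_{\max}$. Thus $\bar Ly(t)=a\,n(t)$, where the unit vector $n$ turns at rate $\pm\omega$. The sign is chosen on each sampling interval after the input $u_z$ is fixed. Since the controller is deterministic, these choices define a single admissible motion.

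Because $\|x\|\le\varepsilon$, the saturation in (10) is inactive. With $A=(e^{Lh}-1)/L$,
$$x(t_{z+1})=e^{Lh}x(t_z)+Au_z+a\int_0^he^{L(h-s)}n(t_z+s)\,ds.$$

The two signs give endpoints whose distance is at least
$$2a\int_0^h\sin\omega s\,ds=\frac{2a(1-\cos\phi)}\omega\ge\tfrac23\lambda h^2.$$
Both endpoints lie in $X$, so $\varepsilon\ge\lambda h^2/3\ge\Lambda h^2/18$.

For the second bound, let $\ell_z=n(t_z)^\top x(t_z)$. The mean of $n(t_{z+1})$ over the two signs is $n(t_z)\cos\phi$. Hence the mean of $\ell_{z+1}$ equals
$$\cos\phi\,\big(e^{Lh}\ell_z+A\,n(t_z)^\top u_z\big)+a\int_0^he^{Ls}\cos\omega s\,ds.$$
Since $|\ell_z|\le\varepsilon$ and $\|u_z\|\le a+\eta$, this is at least
$$e^{Lh}\ell_z-\tfrac12\phi^2e^{Lh}\varepsilon-\eta A+a\int_0^he^{Ls}(\cos\omega s-\cos\phi)\,ds.$$

The last integral is at least $h(\sin\phi/\phi-\cos\phi)\ge0.3\,h\phi^2$. From $e^{Lh}\le1.11$ we get $\frac12e^{Lh}\varepsilon\le0.06\,ah$ and $0.24\,h\ge A/5$. Also, $a\phi^2\ge\lambda^2h^2/u_{\max}$. One of the two signs therefore gives
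$$\ell_{z+1}\ge e^{Lh}\ell_z+A\Big(\frac{\lambda^2h^2}{5u_{\max}}-\eta\Big).$$
Agent 2 always chooses such a sign. Since $\ell_0=0$,
$$\varepsilon\ge\ell_m\ge\Big(\frac{\lambda^2h^2}{5u_{\max}}-\eta\Big)\frac{e^{LT}-1}L.$$
The claim follows from $\lambda\ge\Lambda/6$. ∎

## Appendix H: Proof of Proposition 2

(a) Use normalized units and the coordinates of Appendix A. Within distance $R$ of the origin, $X$ coincides with the wedge described there. Put
$$e_\pm=(\pm\sqrt3/2,\ 1/2),\qquad\ell=m/2,\qquad o=(0,-2\varepsilon),$$
and let $p_0=o+\ell e_-$ and $p_1=o+\ell e_+$. The unit-speed path from $p_0$ through $o$ to $p_1$ takes time $T$. It is at distance at least $\sqrt3\varepsilon$ from the complement of the wedge, and $\ell+3\varepsilon<R$. Hence it lies in $X\sim\mathcal B(0,\varepsilon)$.

A trajectory satisfying (3) meets the vertical axis at some time $\tau$, at a point $(0,-c)$ with $c\ge0$. Then
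$$0\le I_1:=\int_0^\tau(1+e_-^\top u)\,dt=\tau-\ell+\varepsilon-\tfrac c2,$$
$$0\le I_2:=\int_\tau^m(1-e_+^\top u)\,dt\le\ell-\tau+2\varepsilon-\tfrac c2 .$$
Thus $|\tau-\ell|\le2\varepsilon$ and $I_1+I_2\le3\varepsilon$. Since $\ell$ is the midpoint of a sampling interval, $u$ is constant on $[\tau-\frac14,\tau+\frac14]$. This gives
$$I_1+I_2\ge\tfrac14\big(2-\|e_+-e_-\|\big)=\tfrac14(2-\sqrt3)>\tfrac3{50}\ge3\varepsilon,$$
a contradiction.

(b) Here $\kappa T=3u_{\max}$, and the saturation is inactive on $Y$. The variable $e=x+(T-t)\bar Ly$ satisfies $\dot e=u+(T-t)\bar L\dot y$, with $e(0)=0$ and $e(T)=x(T)$.

Use the feedback $u\in-u_{\max}\partial(e)$. By monotonicity of $\partial$, the solution is unique, so this controller is causal. Where $e\ne0$, we have $\frac d{dt}\|e\|\le\kappa(T-t)-u_{\max}$. Integrating from the last zero of $e$ gives
$$\|x(T)\|\le\max_{0\le\tau\le T}\big(\tfrac12\kappa\tau^2-u_{\max}\tau\big)=\tfrac12u_{\max}T.$$

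Given a sampled-data controller with first input $u_0$, choose a unit vector $n$ with $n^\top u_0\ge0$, and let $y(t)=\nu tn$. Then
$$n^\top x(T)\ge\tfrac12\kappa T^2-u_{\max}(T-h)=u_{\max}(T/2+h). \qquad∎$$
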